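\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{property}{Property}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}

\title{An Elementary Proof of Safety and Passivity for Energy-Based
Barrier Control of Damped Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Shaw Cortez,
Verginis, and Dimarogonas on safe, passive control of fully actuated,
damped mechanical systems with a compact operating region. The proof
applies elementary calculus to a single power balance. It uses neither
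Brezis' theorem nor LaSalle's principle, and it needs no Lipschitz
assumption. As printed, the convergence claim of the theorem has a
hypothesis that can never be met, so we also prove a form of it that can
be applied: if the domain contains no equilibrium outside the safe set,
then every solution that stays in a compact part of the domain approaches
the safe set. This confinement is automatic near the safe set, and an
example shows that it cannot be omitted in general.
\end{abstract}

\section{Introduction}

A robot that shares its workspace with a person should keep to an
assigned region, yield when it is pushed out, and come back once it is
released. In control terms, these requirements are forward invariance of
a safe set, passivity outside that set, and convergence to it.

Control barrier functions are a standard tool for the first requirement
\cite{Ames2017}, and Singletary, Kolathaya, and Ames built such a
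function from the kinetic energy of the robot \cite{Singletary}. With
this function, Shaw Cortez, Verginis, and Dimarogonas \cite{SVD} designed
a closed-form controller that addresses all three requirements and leaves
a nominal input untouched on a prescribed inner set. Their main result,
Theorem~3 of \cite{SVD}, is the subject of this paper. A broader barrier
framework that accommodates passivity-based designs appeared in
\cite{TypeII}, and the place of \cite{SVD} among energy-based safety
methods is reviewed in \cite{Zanella}. The closest earlier proof known to
us is the original one. It obtains invariance from Brezis' tangent-cone
theorem, and convergence from a piecewise Lyapunov function, the
invariance of limit sets, and LaSalle's principle.

In this paper, we remove all of these tools. Outside the safe set, the
barrier function grows at exactly the rate at which friction dissipates
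energy. Invariance and passivity follow directly from this balance, and
convergence follows by integrating the acceleration over a time interval
of length one. Beyond calculus, we quote only the existence and
continuation of solutions of differential equations. We prove the theorem
as printed (Corollary~\ref{cor:printed}). Because its convergence claim
turns out to be vacuous, we also prove that claim under a weaker,
satisfiable condition on the constraint, for solutions that stay in a
compact subset of the domain (Theorem~\ref{thm:main}).

The individual ideas are classical. The power balance is that of energy
shaping with gravity compensation \cite{Takegaki}. Proving invariance
from a scalar differential inequality, without regularity of the
boundary, is treated in general by Konda, Ames, and Coogan \cite{Konda}.
The passage from finite dissipation to vanishing velocity, and then to
vanishing force, is familiar from the heavy ball with friction
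\cite{Attouch}. The first of these two steps is Tao's variant of
Barb\u{a}lat's lemma, whose short proof by differentiating a cube we
include \cite{Tao}; see also \cite{Farkas}. Our contribution is the
resulting proof of the theorem of \cite{SVD}, together with a precise
account of its convergence claim.

\textit{Notation}: We write $\mathring{\mathcal{A}}$,
$\overline{\mathcal{A}}$, and $\partial\mathcal{A}$ for the interior,
closure, and boundary of $\mathcal{A}$, and $\|\cdot\|$ for the Euclidean
norm. A limit point of a curve $x(t)$ is a limit of $x(t_j)$ along some
sequence $t_j\to\infty$. The curve asymptotically approaches
$\mathcal{A}$ if $\operatorname{dist}(x(t),\mathcal{A})\to0$. For a
bounded curve, this holds whenever all its limit points lie in
$\mathcal{A}$.

\section{Preliminaries}

\subsection{System Dynamics}

The state $x=(q,v)\in\R^n\times\R^n$ evolves according to
\begin{equation}\label{eq:system}
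\begin{split}
\dot q&=v,\\
M(q)\dot v&=-C(q,v)v-Fv-g(q)+u+\mu .
\end{split}
\end{equation}
Here $u\in\R^n$ is the control and $\mu\in\R^n$ is an external force,
which is zero except in statements about passivity. The inertia $M$ is
continuously differentiable, and the Coriolis matrix $C$ and gravity $g$
are continuous. The damping matrix $F$ is positive definite, so
$v^TFv\ge\lambda\|v\|^2$ for some $\lambda>0$. As in \cite{SVD}, the
model has the following two properties.

\begin{property}\label{prop:M}
$M(q)$ is symmetric, and there is $\mu_1>0$ such that
$v^TM(q)v\ge\mu_1\|v\|^2$ for all $q,v$.
\end{property}

\begin{property}\label{prop:skew}
$z^T(\dot M-2C)z=0$ for all $z\in\R^n$.
\end{property}

The system is \emph{passive} in a set if some continuously differentiable
storage function $S$ satisfies $S\ge0$ and $\dot S\le v^T\mu$ on that
set, for every $\mu$.

\subsection{Problem Formulation}

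Throughout, $c:\R^n\to\R$ is continuously differentiable, and the
operating region $\cQ=\{q:c(q)\ge0\}$ is compact and non-empty, as in
Problem~1 of \cite{SVD}. For $k_h,\varepsilon>0$, the energy-based
barrier function \cite{Singletary}, the safe set, and the inner set are
\begin{gather*}
h(q,v)=k_hc(q)-\tfrac12v^TM(q)v,\\
\cC=\{x:h(x)\ge0\},\qquad
\cC_\varepsilon=\{x:h(x)\ge\varepsilon\}.
\end{gather*}
The closed set $\cC$ is compact, since $h\ge0$ forces $q\in\cQ$ and
$\mu_1\|v\|^2\le2k_h\max_{\cQ}c$. We fix any bounded, open set
$\cD\subset\R^{2n}$ that contains $\cC$.

The controller of \cite{SVD} is
\begin{equation}\label{eq:control}
u=\bigl(1-\phi_\varepsilon(h)\bigr)\bigl(g+k_h\nabla c\bigr)
+\phi_\varepsilon(h)\,u_{nom}(q,v,t),
\end{equation}
where $\phi_\varepsilon:\R\to[0,1]$ is continuous, equals $0$ on
$(-\infty,0]$, and equals $1$ on $[\varepsilon,\infty)$. We assume that
$u_{nom}$ is continuous on $\cD\times\R_{\ge0}$. Since $u_{nom}$ is not
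used outside $\cC$, the closed loop is then continuous everywhere. Hence
every initial state has a maximal solution, and a bounded maximal
solution is defined for all $t\ge0$ \cite[Ch.~II]{Hartman}. By a
\emph{solution} we mean any maximal solution; uniqueness is not needed.

Our task is to establish Theorem~3 of \cite{SVD}:

\begin{problem}\label{problem}
Assuming that $\nabla c$ and $u_{nom}$ are locally Lipschitz for
$x\in\cD$, $t\ge0$, show that \eqref{eq:system} under \eqref{eq:control}
satisfies:
\begin{enumerate}
\item $u=u_{nom}$ in $\cC_\varepsilon$;
\item solutions that start in $\cC$ stay in $\cC$ for all $t\ge0$;
\item the system is passive in $\cD\setminus\mathring{\cC}$;
\item if $\nabla c(q)\ne0$ for all $(q,v)\in\cD\setminus\cC$, then
solutions that start in $\cD\setminus\cC$ asymptotically approach $\cC$.
\end{enumerate}
\end{problem}

\section{Proposed Solution}

\subsection{Background}\label{ssec:background}

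Two points in the original argument call for care. First, \cite{SVD}
derives claim~2) from the condition $\dot h\ge0$ on $\partial\cC$. This
condition can fail to give invariance when $\nabla h$ vanishes on
$\partial\cC$ \cite{Konda}, which Problem~\ref{problem} allows. For
instance, $c(q)=-\|q\|^2$ gives $\cC=\{0\}$, where $\dot h=0$ for every
input. We use the sign of $\dot h$ \emph{outside} $\cC$, so that the
shape of the boundary plays no role.

Second, the hypothesis of claim~4) never holds, because
$\cD\setminus\cC$ contains a state $(q,v)$ in which $q$ maximizes $c$
(see Corollary~\ref{cor:printed}). The discussion after Corollary~1 of
\cite{SVD} shows that critical points inside $\cQ$ are meant to be
allowed. We therefore impose the hypothesis only on states at rest:
\begin{equation}\label{eq:rest}
\nabla c(q)\ne0\quad\text{whenever }(q,0)\in\cD\setminus\cC .
\end{equation}
This much is necessary, since a state that violates \eqref{eq:rest} is an
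equilibrium outside $\cC$. The proof in \cite{SVD} also takes for granted
that the solution stays in $\cD$, and the form of LaSalle's principle it
invokes \cite[Thm.~4.4]{Khalil} requires a compact, positively invariant
subset of the domain. We state this confinement explicitly, give a test
for it, and show in Section~\ref{ssec:escape} that it cannot be dropped.

\subsection{Invariance and Convergence from the Power Balance}

Wherever $h\le0$, the control is $u=g+k_h\nabla c$. There
$\dot v=a(q,v)+M^{-1}\mu$, where
\begin{equation*}
a(q,v):=M(q)^{-1}\bigl(k_h\nabla c(q)-C(q,v)v-Fv\bigr)
\end{equation*}
is continuous on $\R^{2n}$. Substituting this into
$\dot h=k_h\nabla c^Tv-v^TM\dot v-\frac12v^T\dot Mv$ and using
Property~\ref{prop:skew} gives the power balance
\begin{equation}\label{eq:balance}
\dot h=v^TFv-v^T\mu\qquad\text{wherever }h\le0 .
\end{equation}
In the next two lemmas $\mu=0$. The first says that $h$ cannot fall
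through a non-positive level.

\begin{lemma}\label{lem:level}
Let $\ell\le0$. If a solution satisfies $h(x(t_0))\ge\ell$, then
$h(x(t))\ge\ell$ at all later times.
\end{lemma}

\begin{proof}
Suppose $h(x(t))<\ell$ for some $t>t_0$, and let $s$ be the last time in
$[t_0,t]$ at which $h\ge\ell$. On $(s,t)$ we have $h<0$, so $\dot h\ge0$
by \eqref{eq:balance}. Thus $h(x(t))\ge h(x(s))\ge\ell$, a contradiction.
\end{proof}

The second describes a bounded solution that never becomes safe.

\begin{lemma}\label{lem:limit}
If a bounded solution never meets $\cC$, then each of its limit points
has the form $(q^*,0)$ with $\nabla c(q^*)=0$.
\end{lemma}

\begin{proof}
Since $h<0$ at all times, $\dot v=a(x)$ is bounded in norm by a constant
$B$, and integrating \eqref{eq:balance} gives
\begin{equation*}
\lambda\int_0^\infty\|v\|^2\,dt\le-h(x(0)).
\end{equation*}
The derivative of $\|v\|^3$ has absolute value at most $3B\|v\|^2$, so it
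is integrable and $\|v\|^3$ converges. The limit is zero because
$\|v\|^2$ is integrable. Thus $v(t)\to0$.

Now let $x(t_j)\to(q^*,0)$ with $t_j\to\infty$. Since $\dot q=v\to0$, we
have $x(t_j+s)\to(q^*,0)$ uniformly in $s\in[0,1]$. Letting $j\to\infty$
in
\begin{equation*}
v(t_j+1)-v(t_j)=\int_0^1a(x(t_j+s))\,ds
\end{equation*}
gives $0=a(q^*,0)=k_hM(q^*)^{-1}\nabla c(q^*)$.
\end{proof}

\subsection{Control Guarantees}

We now collect the guarantees of the controller. No Lipschitz condition
is assumed.

\begin{thm}\label{thm:main}
Let $c$ be continuously differentiable with $\cQ$ compact and non-empty,
let $\cD\supset\cC$ be bounded and open, and let $u_{nom}$ be continuous
on $\cD\times\R_{\ge0}$. Then \eqref{eq:system} under \eqref{eq:control}
satisfies:
\begin{enumerate}
\item $u=u_{nom}$ in $\cC_\varepsilon$;
\item solutions that start in $\cC$ stay in $\cC$ for all $t\ge0$;
\item the system is passive in $\cD\setminus\mathring{\cC}$;
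\item if \eqref{eq:rest} holds, every solution that stays in a compact
subset of $\cD$ asymptotically approaches $\cC$. If moreover
$\nabla c\ne0$ wherever $c=0$, every such solution reaches $\cC$ in
finite time.
\end{enumerate}
\end{thm}

\begin{proof}
1) On $\cC_\varepsilon$ we have $\phi_\varepsilon(h)=1$.

2) By Lemma~\ref{lem:level} with $\ell=0$, the solution stays in $\cC$.
It is therefore bounded and defined for all $t\ge0$.

3) The open set $\{h>0\}$ lies in $\mathring{\cC}$. Outside
$\mathring{\cC}$ we thus have $S:=-h\ge0$, and \eqref{eq:balance} gives
$\dot S\le v^T\mu$.

4) A solution that meets $\cC$ stays there by Lemma~\ref{lem:level}. If
it never meets $\cC$, Lemma~\ref{lem:limit} shows that each limit point
is a state $(q^*,0)\in\cD$ with $\nabla c(q^*)=0$. By \eqref{eq:rest},
this state lies in $\cC$, so the solution approaches $\cC$. Being a limit
of states with $h<0$, it also satisfies $c(q^*)=0$. The additional
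hypothesis thus rules out this case.
\end{proof}

The confinement in 4) can be checked from the initial state.

\begin{remark}\label{rem:confine}
A solution stays in a compact subset of $\cD$ whenever
\begin{equation}\label{eq:initial}
x(0)\in\cD,\qquad h(x(0))>\max_{\partial\cD}h .
\end{equation}
Indeed, the maximum is negative because $\partial\cD$ is compact and
disjoint from $\cC$, so $\ell=\min\{h(x(0)),0\}$ exceeds it. By
Lemma~\ref{lem:level}, the solution never meets $\partial\cD$ and stays
in the compact set $\overline{\cD}\cap\{h\ge\ell\}\subset\cD$. Condition
\eqref{eq:initial} always holds on a neighborhood of $\cC$. It holds on
all of $\cD$ when $\cD=\{h>-r\}$ with $r>0$.
\end{remark}

It remains to recover the theorem in its printed form.

\begin{cor}[Theorem~3 of \cite{SVD}]\label{cor:printed}
All four claims of Problem~\ref{problem} hold.
\end{cor}

\begin{proof}
Claims 1)--3) are part of Theorem~\ref{thm:main}. Claim~4) holds because
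its hypothesis is never satisfied. To see this, let $q^*$ maximize $c$ on
$\cQ$. It then maximizes $c$ on $\R^n$, so $\nabla c(q^*)=0$. Fix a unit
vector $e$. Since $\cC$ is compact and contains $(q^*,0)$, there is a
largest $s$ with $(q^*,se)\in\cC$. Since $\cD$ is open, a slightly larger
$s$ gives a state of $\cD\setminus\cC$ at which $\nabla c=0$.
\end{proof}

The real content of claim~4) is therefore part~4) of
Theorem~\ref{thm:main}. Its proof also covers the more general feedbacks
of Theorem~2 of \cite{SVD}, under the same confinement.

\begin{remark}
Let $u(q,v)$ be continuous on $\cD$, with $v^T(k_h\nabla c+g-u)\ge0$ and
$u\ne g$ on $\cD\setminus\cC$. Then $\dot h\ge v^TFv$ on
$\cD\setminus\cC$. For a solution that stays in a compact subset of
$\cD$, the proofs of both lemmas apply with $a=M^{-1}(u-g-Cv-Fv)$. If the
solution never meets $\cC$, its limit points satisfy $u(q^*,0)=g(q^*)$
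and so lie in $\cC$. In either case it asymptotically approaches $\cC$.
\end{remark}

\section{Examples}

We illustrate the convergence statement with two cases. In the first,
confinement holds for every initial state once $\cD$ is suitably chosen.
In the second, confinement and convergence both fail.

\subsection{Return to an Ellipsoidal Operating Region}

Let $c(q)=1-(q-q_0)^TP(q-q_0)$ with $P$ symmetric and positive definite,
and let $u_{nom}$ be continuous. The only critical point of $c$ is $q_0$,
where $c=1$, so both gradient conditions in Theorem~\ref{thm:main} hold.
By Property~\ref{prop:M}, the sets $\cD=\{h>-r\}$, $r>0$, are bounded,
and together they cover the state space. Remark~\ref{rem:confine} and
Theorem~\ref{thm:main} show that every solution, from any initial state,
reaches $\cC$ in finite time and stays there.

\subsection{Escape from the Domain}\label{ssec:escape}

Take $n=1$, $M=F=k_h=1$, $C=g=u_{nom}=0$, and
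\begin{gather*}
c(q)=2\bigl(\max\{1-q^2,0\}\bigr)^2-1,\\
\cD=(-1,1)\times(-2,2).
\end{gather*}
Then $c'$ is Lipschitz, $\cQ$ is a compact interval in $(-1,1)$, and
$\cC\subset\cQ\times[-\sqrt2,\sqrt2]\subset\cD$. On $(-1,1)$, the
derivative $c'(q)=-8q(1-q^2)$ vanishes only at $0\in\cQ$, so
\eqref{eq:rest} holds.

For $q\ge1$ the closed loop is $\dot v=-v$. The solution through $(1,1)$
is therefore $(2-e^{-t},e^{-t})$ for $t\ge0$, and it tends to
$(2,0)\notin\cC$. Shortly before $t=0$ this solution lies in
$\cD\setminus\cC$, because $\dot q(0)=1$ and $h(1,1)<0$. Hence
\eqref{eq:rest} alone does not give convergence from every initial state
of an arbitrary $\cD$.

\section{Conclusion}

In this paper, we derived the guarantees of the controller of \cite{SVD}
from one power balance and two short lemmas. The argument avoids tangent
cones, auxiliary Lyapunov functions, and invariance principles, and it
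applies to continuous closed loops whose solutions need not be unique.
When the domain contains no equilibrium outside the safe set, it gives
convergence for every solution confined to a compact subset of the
domain, including all solutions that start near the safe set. These
solutions return in finite time if, in addition, $\nabla c$ does not
vanish where $c=0$.

\begin{thebibliography}{12}

\bibitem{Ames2017}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier
function based quadratic programs for safety critical systems,''
\emph{IEEE Trans. Automat. Control}, vol.~62, no.~8, pp.~3861--3876,
2017.

\bibitem{Singletary}
A.~Singletary, S.~Kolathaya, and A.~D. Ames, ``Safety-critical kinematic
control of robotic systems,'' \emph{IEEE Control Systems Letters},
vol.~6, 2022.

\bibitem{SVD}
W.~Shaw Cortez, C.~K. Verginis, and D.~V. Dimarogonas, ``Safe, passive
control for mechanical systems with application to physical human-robot
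interactions,'' arXiv:2011.01810, 2020.

\bibitem{TypeII}
W.~Shaw Cortez, X.~Tan, and D.~V. Dimarogonas, ``A robust, multiple
control barrier function framework for input constrained systems,''
\emph{IEEE Control Systems Letters}, vol.~6, 2022.

\bibitem{Zanella}
R.~Zanella, F.~Califano, and S.~Stramigioli, ``Physical human-robot
interaction: A critical review of safety constraints,'' arXiv:2601.19462,
2026.

\bibitem{Takegaki}
M.~Takegaki and S.~Arimoto, ``A new feedback method for dynamic control
of manipulators,'' \emph{J. Dyn. Syst. Meas. Control}, vol.~103, no.~2,
pp.~119--125, 1981.

\bibitem{Konda}
R.~Konda, A.~D. Ames, and S.~Coogan, ``Characterizing safety: Minimal
control barrier functions from scalar comparison systems,''
arXiv:1908.09323, 2019.

\bibitem{Attouch}
H.~Attouch, X.~Goudou, and P.~Redont, ``The heavy ball with friction
method, I. The continuous dynamical system,'' \emph{Commun. Contemp.
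Math.}, vol.~2, pp.~1--34, 2000.

\bibitem{Tao}
G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE
Trans. Automat. Control}, vol.~42, no.~5, p.~698, 1997.

\bibitem{Farkas}
B.~Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,''
\emph{Amer. Math. Monthly}, vol.~123, 2016, arXiv:1411.1611.

\bibitem{Hartman}
P.~Hartman, \emph{Ordinary Differential Equations}, 2nd~ed. SIAM, 2002.

\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
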